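# Single hidden layer networks on compactifications: a Sylvester–Gallai classification for tame activation functions or tame targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines the pairs of a continuous activation function and a compactification of $\mathbb R^n$ for which single hidden layer networks approximate every continuous function uniformly, provided that at least one member of the pair is tame. Tame activation functions include the continuous sigmoids, ReLU and GELU. Tame compactifications include all semialgebraic ones. The compactification must be a quotient either of the space of affine subspaces of $\mathbb R^n$ or of a "star" compactification, built from an odd number of hyperplanes whose normals lie in one plane. The Sylvester–Gallai theorem excludes all other cases. Off this list, some target bounded by 1 cannot be approximated with error below $1/2$, and the constant is sharp. For tame activation functions that generate a sigmoid, the same list describes the approximable algebras on locally convex spaces. For arbitrary continuous activation functions, if a bounded approximable target has one of $q$ limits along almost every ray, then these limits depend on at most $2(q-1)$ linear forms.

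*Keywords:* Activation functions; Compactification; Uniform approximation; Sylvester–Gallai theorem

## 1. Introduction

On compact subsets of $\mathbb R^n$, single hidden layer feedforward (SLFF) networks with a continuous nonpolynomial activation function approximate all continuous functions (Leshno et al., 1993). For an error bound valid at every input, one must say how the targets behave at infinity. Stinchcombe (1999) did this by taking as targets the continuous functions on a compactification of $\mathbb R^n$. He studied the one-point compactification and the cube $[-\infty,+\infty]^n$, and obtained both possibility and impossibility results.

This leaves a general question: on which compactifications are SLFF networks universal approximators? Equivalently, which algebras of bounded functions lie in their uniform closure? Stinchcombe (1999, Section 5.4) observed that any algebra can be reached if the affine inner functions are replaced by suitable nonlinear ones. The question here is what the usual networks can do.

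When either the activation function or the compactification is tame, the answer is a short list. One entry is a known algebra, generated by ridge functions whose profiles vanish at infinity. The others come from functions such as

$$\tanh x_1+\tanh x_2-\tanh(x_1+x_2). \tag{1}$$

Far from three lines, this function is close to $\pm1$. Its square is therefore nearly constant there, and it turns out that all of its powers can be approximated with one hidden layer. Any odd number of lines through the origin gives such an example. There are no essentially three-dimensional examples, because a finite, non-collinear set of points always has a line containing exactly two of them.

Section 2 contains the classification, Theorem 2.1, and the sharp lower bound on the error when it fails, Theorem 2.2. Section 3 shows that the list is incomplete if tameness is dropped altogether, and Theorem 3.1 gives restrictions that hold even then. Section 4 treats infinite dimensional inputs and gives a test involving only products of two targets. Section 5 compares the results with earlier work. The proofs are in Section 6.

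## 2. Approximation on compactifications of $\mathbb R^n$

### 2.1. Definitions and notation

#### 2.1.1. SLFF networks and denseness

Functions are real-valued, $\|\cdot\|$ is the sup norm, and closures are taken in this norm. The continuous functions vanishing at infinity form $C_0(\mathbb R^n)$. The continuous functions on $\mathbb R$ with finite limits at $\pm\infty$ form $\vec C^1$. Such a function is a **sigmoid** if its two limits differ.

All activation functions $g:\mathbb R\to\mathbb R$ are continuous. The set $S_g^n$ consists of the finite sums $\sum_j\beta_jg(w_j\cdot x+b_j)$. The set $\mathcal R^n$ consists of all finite sums $\sum_jh_j(w_j\cdot x)$ with continuous $h_j$. It contains every $S_g^n$.

Following Stinchcombe (1999), a set of functions is **outside dense** for a set of targets if its closure contains the targets. The approximants need not be targets themselves.

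**Definition 2.1.** The function $g$ **generates a bump** if the closure of $S_g^1$ contains a nonzero element of $C_0(\mathbb R)$. It **generates a sigmoid** if that closure contains a sigmoid.

A compactification is a compact Hausdorff space $Y$ containing $\mathbb R^n$ as a dense subspace. By restriction, $C(Y)$ is a closed algebra of bounded continuous functions on $\mathbb R^n$ that contains the constants and $C_0(\mathbb R^n)$. Every such algebra arises in this way. Smaller algebras correspond to quotient compactifications.

#### 2.1.2. Tameness

**Definition 2.2.** An activation function $g$ is **tame** if every bounded element of $S_g^1$ belongs to $\vec C^1$. A compactification $Y$ is **tame** if every element of $C(Y)$ is a uniform limit of semialgebraic functions on $\mathbb R^n$.

Suppose that at each end of the line $g$ differs from some polynomial by $o(1)$. Then so does every element of $S_g^1$, and $g$ is tame. This covers the sigmoids, the Gaussian, ReLU and its integer powers, softplus, ELU and GELU. Continuous functions definable in an o-minimal expansion of the real field are also tame, by the monotonicity theorem (van den Dries, 1998, Ch. 3).

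By the Stone–Weierstrass theorem, the closure of the image of a bounded semialgebraic embedding $\mathbb R^n\to\mathbb R^N$ is tame. Examples are the sphere, the cube, the closed ball, real projective space and the torus $(\mathbb R\cup\{\infty\})^n$.

#### 2.1.3. The flat algebra and the star algebras

**Definition 2.3.** The **flat algebra** $\mathcal F$ is the closed algebra generated by the constants and the functions $h(w\cdot x)$, with $h\in C_0(\mathbb R)$ and $w$ any weight vector.

This is the real commutative resolvent algebra of van Nuland (2019). The points of its compactification are the affine subspaces of $\mathbb R^n$. A function in $\mathcal F$ has equal limits at the two ends of every line, because the generators do.

**Definition 2.4.** A **star** is a list of weights $\Sigma=(w_1,\dots,w_m)$, with $m$ odd, such that either $m=1$ and $w_1\ne0$, or

$$w_i=(-1)^ir_i(e+t_ie'),\qquad r_i>0,\qquad t_1<\dots<t_m,$$

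for linearly independent weights $e,e'$. Put $s_\Sigma(x)=\sum_i\tanh(w_i\cdot x)$. The **star algebra** of $\Sigma$ is

$$\mathcal B_\Sigma=\Big\{a+bs_\Sigma+u:\ a,b\in\mathbb R,\ u\in\mathcal F,\ u(x)\to0\text{ as }\min_i|w_i\cdot x|\to\infty\Big\}.$$

For fixed $x$, the signs of $(e+t_ie')\cdot x$ are monotone in $i$. Since $m$ is odd, it follows that

$$\sum_{i=1}^m\operatorname{sgn}(w_i\cdot x)=\pm1\quad\text{whenever no }w_i\cdot x\text{ is zero}. \tag{2}$$

Lemma B shows that $\mathcal B_\Sigma$ is a closed algebra. Its compactification consists of two poles, one for each sign in (2), and the affine subspaces on which some $w_i\cdot x$ is constant.

For $n=2$ and $m\ge3$ there is a simple picture. The map $x\mapsto\sum_i\tanh(w_i\cdot x)w_i$ takes the plane onto the interior of a centrally symmetric $2m$-gon. The star compactification glues opposite sides by translation, giving a closed orientable surface of genus $(m-1)/2$. The function (1) lives on a hexagonal torus.

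### 2.2. Results

#### 2.2.1. Characterization

**Theorem 2.1.** *Let $g$ be continuous, let $Y$ be a compactification of $\mathbb R^n$, $n\ge1$, and suppose that $g$ or $Y$ is tame. Then $S_g^n$ is outside dense for $C(Y)$ if and only if at least one of the following holds.*

*(a) $C(Y)\subset\mathcal F$, and $g$ generates a bump.*

*(b) $C(Y)\subset\mathcal B_\Sigma$ for some star $\Sigma$, and $g$ generates a sigmoid.*

For the logistic function or ReLU, this decides the question for every compactification. For a semialgebraic compactification, it decides the question for every continuous activation function, however it grows or oscillates.

**Corollary 2.1.1.** *Let $n\ge2$, and let $g$ be tame and generate a sigmoid. Among the algebras $C(Y)$ for which $S_g^n$ is outside dense, the maximal ones are exactly $\mathcal F$ and the star algebras.*

The sphere and the torus are quotients of the flat compactification, and $[-\infty,+\infty]$ is the star compactification of the line. For $n\geq 2$, the cube, the ball and projective space fail for every continuous $g$. Indeed, in any compactification on the list, almost every ray from the origin ends at one of two points.

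Having only two such end points is not enough. The cylinder $[-\infty,+\infty]\times(\mathbb R\cup\{\infty\})$ carries the function $e^{-x_2^2}\tanh x_1$. This tends to zero along almost every ray, so if it belonged to a star algebra it would belong to $\mathcal F$. But its limits at the ends of the first axis differ. If each boundary circle of the cylinder is collapsed to a point, the result is a quotient of a star compactification with $m=1$.

#### 2.2.2. The size of the failure

**Theorem 2.2.** *Suppose that $C(Y)$ lies neither in $\mathcal F$ nor in a star algebra. Then there is an $f\in C(Y)$ with $\|f\|\le1$ such that*

$$\|f-F\|\ge\tfrac12$$

*for every tame $g$ and every $F\in S_g^n$. If $Y$ is tame, the inequality holds for every $F\in\mathcal R^n$. For each $n\ge2$, the constant $1/2$ is best possible in both statements.*

The zero network has error at most 1 on these targets. Thus, off the list, no number of hidden units improves the worst case by more than a factor of two.

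## 3. Approximation without tameness

Theorem 2.1 needs some hypothesis. Take $g(t)=\tanh t+\sin t$. Since $g(t)+g(t+\pi)$ is a sigmoid, the closure of $S_g^1$ contains $\tanh$, and hence $\sin$. The closure of $S_g^n$ then contains the algebra of sums of a trigonometric polynomial and an element of $C_0(\mathbb R^n)$. The associated compactification is not on the list.

No classification is claimed when neither $g$ nor $Y$ is tame. However, the stars still govern the limits along rays whenever these exist.

**Theorem 3.1.** *Let $f$ be a bounded function in the closure of $\mathcal R^n$, and suppose that $f_\infty(v)=\lim_{t\to+\infty}f(tv)$ exists for almost every $v$.*

*(a) If $f_\infty$ takes at most $q<\infty$ values outside a null set, then almost everywhere*

$$f_\infty(v)=c+\sum_{i=1}^mc_i\operatorname{sgn}(w_i\cdot v),\qquad\text{where }\dim\operatorname{span}\{w_1,\dots,w_m\}\le2(q-1).$$

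*(b) If $f^2$ also lies in the closure of $\mathcal R^n$, then $f_\infty(v)=a+b\sum_i\operatorname{sgn}(w_i\cdot v)$ almost everywhere, for some $a,b\in\mathbb R$ and some star $(w_1,\dots,w_m)$.*

The bound in (a) does not depend on $n$. It is attained by adding $q-1$ copies of (1) in disjoint pairs of variables. In network terms, an approximable target that settles to a few values far from the origin can use only a few input directions to choose among them.

## 4. Algebras of bounded functions in infinite dimensional contexts

Let $X\neq\{0\}$ be a real Hausdorff locally convex space. Weights are now elements $w$ of the dual space $X^*$, and $w\cdot x$ means $w(x)$. The definitions of the networks $S_g^X$, of $\mathcal F$ and of the star algebras carry over unchanged. Approximation is uniform on all of $X$.

**Theorem 4.1.** *Let $g$ be tame and generate a sigmoid. Let $\mathcal A$ be a closed algebra of bounded functions on $X$ containing the constants. Then $S_g^X$ is outside dense for $\mathcal A$ if and only if $\mathcal A$ lies in $\mathcal F$ or in a star algebra. Otherwise, some $f\in\mathcal A$ with $\|f\|\le1$ is at distance at least $1/2$ from $S_g^X$.*

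The proof shows that only products of two functions need to be checked.

**Corollary 4.1.1.** *Let $g$ be as in Theorem 4.1 and let $\mathcal G$ be a set of bounded functions on $X$. Suppose that $f$ and $fh$ lie in the closure of $S_g^X$ for all $f,h\in\mathcal G$. Then $\mathcal G$ lies in $\mathcal F$ or in a star algebra, and $S_g^X$ is outside dense for the closed algebra generated by $\mathcal G$ and the constants.*

In particular, for such $g$, if a bounded function and its square can be approximated, then so can every continuous function of it.

## 5. Previous literature and present novelty

Uniform approximation of $C_0(\mathbb R^n)$ by sigmoidal networks goes back to Ito (1991) and Chen et al. (1995). Stinchcombe (1999) characterized the activation functions that work on $[-\infty,+\infty]$. He also proved an impossibility result for the cube, $n\ge2$, when the networks must themselves be continuous on it.

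The closest later work is van Nuland (2024). He proved that $C_0(\mathbb R^n)$ is approximable exactly when $g$ generates a bump. For nonconstant $g\in\vec C^1$ with equal limits, he proved that the closure of $S_g^n$ is $\mathcal F$. For sigmoids, he identified the closure for two or more hidden layers and showed, with examples including a mollified AND function, that the closure for one layer is smaller. The sufficiency of Theorem 2.1(a) is due to him. The sufficiency of (b) is easy once the star algebras have been found.

The contributions here are the star algebras, the proof that the list is complete, its validity for arbitrary continuous activation functions on tame compactifications, and the sharp bounds in Theorems 2.2 and 3.1.

Several tools are borrowed. The space $K$ below is, for $\mathbb R^n$, the astral space of Dudík et al. (2022), and the description of its points by successive dominant directions is theirs. The four-point identity is a form of the XOR obstruction for threshold networks; see Gibson and Cowan (1990) and, for its use at infinity, Brightwell et al. (1997). Recovering a step function from its jumps is the degree-one case of the theory of Varchenko and Gelfand (1987). The two-valued case of Lemma C is analogous to the classifications of Boolean degree-one functions in Filmus and Ihringer (2019).

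## 6. Proofs

The following published results are used.

**(P1)** If $g$ generates a sigmoid, the closure of $S_g^1$ contains $\vec C^1$ (Stinchcombe, 1999, Theorem 2.1′). In particular, $g$ generates a bump.

**(P2)** If $g$ generates a bump, the closure of $S_g^k$ contains $C_0(\mathbb R^k)$ for every $k$ (van Nuland, 2024, Theorem 3.7).

**(P3)** Let a finite set of nonzero, pairwise non-proportional vectors span a real space of dimension $r\ge3$. Then some of them span a subspace $H$ of dimension $r-1$ such that all but one of the given vectors in $H$ lie in a subspace of dimension $r-2$ (Hansen, 1965). The case $r=3$ is the Sylvester–Gallai theorem.

**(P4)** If $h:\mathbb R\to\mathbb R$ is continuous and its $m$th differences $\Delta_t^mh(s)$ are bounded uniformly in $s,t\in\mathbb R$, then $h$ is the sum of a polynomial of degree less than $m$ and a bounded function (Whitney, 1957).

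**(P5)** A semialgebraic family of non-empty sets has a semialgebraic selection (van den Dries, 1998, Ch. 6). A semialgebraic function $\lambda(t)$ is smooth for large $t$. If it tends to $+\infty$, then $t\lambda'(t)/\lambda(t)$ has a finite positive limit, by its Puiseux expansion (see Bochnak et al., 1998).

The argument is given for a general $X$ wherever possible. Embed $X$ in the compact product $[-\infty,+\infty]^{X^*}$ by $x\mapsto(w\cdot x)_w$, and let $K$ be the closure of the image. Elements of $C(K)$ are identified with their restrictions to $X$. For $x\in X$, put $\infty x=\lim_{t\to+\infty}tx\in K$. Let

$$\Omega=\{\xi\in K:\ \xi(w)\text{ is infinite for every }w\ne0\}.$$

Given finitely many nonzero weights, there is an $x$ at which none vanishes, and $\infty x$ is infinite at all of them. By compactness, the closed set $\Omega$ is non-empty.

Write $\xi\approx\zeta$ if, for every $w$, the values $\xi(w)$ and $\zeta(w)$ are equal or both infinite. For $\xi\in K$ and $\eta\in\Omega$, define

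$$\xi'(w)=\begin{cases}-\xi(w)&\text{if }\xi(w)\text{ is infinite},\\ \xi(w)&\text{otherwise},\end{cases}\qquad
(\xi\circ\eta)(w)=\begin{cases}\xi(w)&\text{if }\xi(w)\text{ is infinite},\\ \eta(w)&\text{otherwise}.\end{cases}$$

**Lemma A.** *$\xi'\in K$ and $\xi\circ\eta\in\Omega$.*

**Proof.** It suffices to approximate these two points by elements of $X$ on an arbitrary finite set $U$ of nonzero weights. Choose $x_j\in X$ with $w\cdot x_j\to\xi(w)$ for $w\in U$. Let $U_0\subset U$ be the set where $\xi$ is finite.

The image of $x\mapsto(w\cdot x)_{w\in U_0}$ is a finite dimensional subspace, hence closed. So some $a\in X$ has $w\cdot a=\xi(w)$ for all $w\in U_0$. Then $2a-x_j$ converges to $\xi'$ on $U$.

Next choose $z\in X$ having the signs of $\eta$ on $U$. Let $r_j\to\infty$ so slowly that $r_j/|w\cdot x_j|\to0$ for $w\in U\setminus U_0$. Then $x_j+r_jz$ converges to $\xi\circ\eta$ on $U$. ∎

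Using the points $(\infty x)\circ\eta$, one sees that the sign patterns of $\Omega$ on finitely many nonzero weights are exactly those of the points $x\in X$ at which none of these weights vanishes.

Call a quadruple $(\xi_1,\xi_2;\xi_3,\xi_4)$ in $K$ a **rectangle** if the unordered pairs $\{\xi_1(w),\xi_2(w)\}$ and $\{\xi_3(w),\xi_4(w)\}$ agree for every $w$. If $\xi\approx\zeta$ and $\eta\in\Omega$, then the following are rectangles:

$$(\xi,\ \xi';\ \zeta,\ \zeta'), \tag{3}$$

$$(\xi,\ \xi'\circ\eta;\ \xi',\ \xi\circ\eta), \tag{4}$$

$$(\xi\circ\eta,\ \zeta\circ\eta';\ \xi\circ\eta',\ \zeta\circ\eta). \tag{5}$$

To check this, consider separately the weights at which $\xi$ is finite and those at which it is infinite. On every rectangle, every finite sum $\chi(\xi)=\sum_ih_i(\xi(w_i))$ satisfies

$$\chi(\xi_1)+\chi(\xi_2)=\chi(\xi_3)+\chi(\xi_4). \tag{6}$$

For a star $\Sigma$, let $P$ be the set of $\xi\in K$ with every $\xi(w_i)$ infinite. By (2), $P$ is the union of the sets $P_+$ and $P_-$ of its points at which $s_\Sigma=1$ and $s_\Sigma=-1$. Further,

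$$\sum_{i:\ \xi(w_i)\text{ infinite}}\operatorname{sgn}\xi(w_i)=0\qquad\text{for }\xi\notin P. \tag{7}$$

Indeed, if two of the $\xi(w_i)$ are finite, then all are, since any two of the weights span the rest. If exactly one is finite and $\sigma$ is the sum in (7), then $s_\Sigma$ takes the values $\sigma+1$ and $\sigma-1$ at the two points $\xi\circ\eta$ and $\xi\circ\eta'$ of $P$. Hence $\sigma=0$.

**Lemma B.** *The algebra $\mathcal F$ consists of the $f\in C(K)$ that are constant on each $\approx$-class. The set $\mathcal B_\Sigma$ consists of the $f\in C(K)$ that are constant on $P_+$, on $P_-$, and on each $\approx$-class outside $P$. In particular, $\mathcal B_\Sigma$ is a closed algebra.*

**Proof.** The generators of $\mathcal F$ all agree at $\xi$ and $\zeta$ exactly when $\xi\approx\zeta$. The first assertion follows from the Stone–Weierstrass theorem.

By compactness, $u\in C(K)$ vanishes on $P$ exactly when $u(x)\to0$ as $\min_i|w_i\cdot x|\to\infty$. By (7), $s_\Sigma$ is constant on each class outside $P$. So the elements of $\mathcal B_\Sigma$ have the stated property.

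Conversely, given $f$ with that property, choose $a,b$ so that $u=f-a-bs_\Sigma$ vanishes on $P$. Since $P$ is a union of classes, $u$ is constant on every class, and so $u\in\mathcal F$. ∎

The next lemma is where incidence geometry enters.

**Lemma C.** *Let $\chi\in C(\Omega)$ take exactly $q<\infty$ values and satisfy (6) on all rectangles in $\Omega$. Then*

$$\chi(\xi)=c+\sum_{i=1}^mc_i\operatorname{sgn}\xi(w_i), \tag{8}$$

*where $m\geq0$, the $c_i$ are positive, and the $w_i$ span a space of dimension at most $2(q-1)$. If $q=2$, the $c_i$ are equal and the $w_i$, suitably ordered, form a star.*

**Proof.** By compactness, a continuous function on $\Omega$ with finitely many values depends only on the signs of finitely many nonzero weights $w_1,\dots,w_m$. These can be taken pairwise non-proportional. Thus $\chi$ is a function on the chambers cut out by the hyperplanes $\ker w_i$.

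A wall of $w_i$ is a pattern of nonzero signs of the other $w_j$ that occurs at some $x\in\ker w_i$. Each wall is represented by a $\xi\in K$ that has this pattern, vanishes on $\mathbb Rw_i$, and is infinite at every weight outside $\mathbb Rw_i$. To see this, take finitely many weights outside $\mathbb Rw_i$. None vanishes identically on $\ker w_i$, so $x$ can be perturbed within $\ker w_i$ until none vanishes at $x$. Then $\infty x$ meets the requirements at these weights, and compactness gives $\xi$.

If $\xi$ and $\zeta$ represent two walls of $w_i$, then $\xi\approx\zeta$. Take $\eta\in\Omega$ with $\eta(w_i)=+\infty$. Rectangle (5) gives

$$\chi(\xi\circ\eta)-\chi(\xi\circ\eta')=\chi(\zeta\circ\eta)-\chi(\zeta\circ\eta').$$

So $\chi$ has the same jump, say $2c_i$, across all walls of $w_i$. The function $\chi-\sum_ic_i\operatorname{sgn}\xi(w_i)$ has no jumps. Any two chambers are joined by a segment that crosses one hyperplane at a time, so this function is constant. Delete the weights with $c_i=0$ and reverse those with $c_i<0$. This proves (8).

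Suppose that the remaining weights span a space of dimension $r\ge1$. We claim that there are $k=\lceil r/2\rceil$ independent ones whose span contains no other. For $r\le2$, take any one weight. For $r\ge3$, use (P3). Let $w$ be the exceptional weight in $H$, and let $H_0$ be the span of the other weights in $H$. Then $\dim H_0=r-2$ and $w\notin H_0$. By induction there are $k-1$ suitable weights in $H_0$. Adjoin $w$ to them. Any further weight in the resulting span would lie in $H$, hence in $H_0$, and hence in the span of the first $k-1$. This is impossible, and the claim follows.

There is consequently an $x$ at which these $k$ weights vanish and the others do not. Near $x$, all $2^k$ patterns of their signs occur, with the other signs fixed. Changing the $k$ signs from negative to positive one at a time gives $k+1$ distinct values of $\chi$. Thus $k+1\le q$, and $r\le2k\le2(q-1)$.

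Now let $q=2$. Since $\chi(\xi)+\chi(\xi')=2c$, the two values are $c\pm\beta$ for some $\beta>0$. Every jump $2c_i$ must equal $2\beta$. Hence the weights satisfy (2), and $m$ is odd. If $m=1$ we are done.

If $m>1$, the weights span a plane. Choose a basis $e,e'$ of it with $e'$ proportional to no $w_i$. After reordering,

$$w_i=\varepsilon_ir_i(e+t_ie'),\qquad\varepsilon_i=\pm1,\quad r_i>0,\quad t_1<\dots<t_m.$$

At a point with $e'\cdot x=1$ and $e\cdot x=-t$, the sum in (2) is $\sum_i\varepsilon_i\operatorname{sgn}(t_i-t)$. It changes by $-2\varepsilon_i$ when $t$ passes $t_i$. As it takes only the values $\pm1$, the $\varepsilon_i$ alternate. Replacing $e,e'$ by their negatives if necessary gives a star. ∎

Say that a map $y$ defined on $K$ has the **exchange property** if $\{y(\xi_1),y(\xi_2)\}=\{y(\xi_3),y(\xi_4)\}$ for every rectangle.

**Lemma D.** *Let $y$ be a continuous map from $K$ to a compact Hausdorff space $Y$, with the exchange property. Then $\{f\circ y:f\in C(Y)\}$ lies in $\mathcal F$ or in a star algebra.*

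**Proof.** Fix $\eta\in\Omega$. For each $\xi\in K$ there are two alternatives.

(i) If $y(\xi\circ\eta)=y(\xi'\circ\eta)$, then (4) gives $y(\xi)=y(\xi')$. By (3), $y$ is then constant on the $\approx$-class of $\xi$.

(ii) If $y(\xi\circ\eta)\ne y(\xi'\circ\eta)$, then (4) gives $y(\xi)=y(\xi\circ\eta)$.

The set $\Omega$ is a single $\approx$-class. By (3), the pair $\{y(\xi),y(\xi')\}$ is therefore the same pair $\{p_+,p_-\}$ for all $\xi\in\Omega$. If $p_+=p_-$, alternative (i) always holds, and Lemma B puts every $f\circ y$ in $\mathcal F$.

Suppose that $p_+\ne p_-$. Define $\chi$ on $\Omega$ to be $\pm1$ where $y=p_\pm$. This function is continuous, takes both values, and satisfies (6). By Lemma C, $\chi=s_\Sigma$ on $\Omega$ for some star $\Sigma$.

If $\xi\in P_\pm$, then $\chi(\xi\circ\eta)=\pm1$ and $\chi(\xi'\circ\eta)=\mp1$. Alternative (ii) gives $y(\xi)=p_\pm$. If $\xi\notin P$, then (7) gives $\chi(\xi\circ\eta)=\chi(\xi'\circ\eta)$, so alternative (i) holds. By Lemma B, every $f\circ y$ belongs to $\mathcal B_\Sigma$. ∎

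It remains to derive the exchange property from approximability. The first step removes unbounded profiles.

**Lemma E.** *A bounded finite sum $F$ of continuous ridge functions on $X$ can be written $F(x)=\sum_ib_i(w_i\cdot x)$ with nonzero weights and bounded continuous $b_i$. If $F\in S_g^X$ and $g$ is tame, the $b_i$ can be taken in $\vec C^1$.*

**Proof.** Group terms to write $F(x)=\sum_{i=1}^mh_i(w_i\cdot x)$ with nonzero, pairwise non-proportional weights. If $F\in S_g^X$, then $h_i\in S_g^1$.

Fix $i$. For each $j$ choose $z_j\in X$ with $w_i\cdot z_j=1$, and with $w_j\cdot z_j=0$ if $j\ne i$. Taking successive differences of $F$ with steps $tz_1,\dots,tz_m$ removes all terms but the $i$th. Hence $|\Delta_t^mh_i|\le2^m\|F\|$. By (P4), $h_i=p_i+b_i$, where $p_i$ is a polynomial of degree less than $m$ and $b_i$ is bounded. The polynomial $\sum_ip_i(w_i\cdot x)$ is bounded, hence constant. Moving that constant from $p_1$ to $b_1$ proves the first assertion.

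For the second, put $Dh(t)=h(2t)$ and $T=\prod_{j=1}^m(D-2^j)$. The operator $T$ preserves $S_g^1$ and maps $p_i$ to a constant. So $Th_i$ is a bounded element of $S_g^1$, and tameness gives $Tb_i\in\vec C^1$. On bounded continuous functions, $D-2^j$ has the inverse $-2^{-j}\sum_{k\ge0}2^{-jk}D^k$, which preserves $\vec C^1$. Hence $b_i\in\vec C^1$. ∎

When the $b_i$ have no limits, means take their place. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $h$ bounded and continuous near $+\infty$, put

$$M(h)=\lim_{N\to\mathcal U}\frac1N\int_N^{2N}h(\exp\exp s)\,ds.$$

The functional $M$ is linear, satisfies $|M(h)|\le\limsup_{t\to+\infty}|h(t)|$, and equals the limit of $h$ when there is one. Moreover,

$$M(h\circ\lambda)=M(h)\quad\text{if }\lambda\text{ is semialgebraic and }\lambda(t)\to+\infty. \tag{9}$$

To prove (9), put $t=\exp\exp s$ and $\sigma(s)=\log\log\lambda(t)$. By (P5), $t\lambda'/\lambda\to r$ for some $r>0$, and so $\log\lambda/\log t\to r$. Therefore

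$$\sigma(s)-s\to\log r,\qquad\sigma'(s)=\frac{t\lambda'(t)}{\lambda(t)}\cdot\frac{\log t}{\log\lambda(t)}\to1.$$

After the substitution $s\mapsto\sigma(s)$, the averages defining the two sides of (9) differ by $o(1)$.

For bounded $F$, fix a representation from Lemma E, with all $b_i\in\vec C^1$ if that is possible. Define

$$b_i(\pm\infty)=M\big(t\mapsto b_i(\pm t)\big),\qquad\widehat F(\xi)=\sum_ib_i(\xi(w_i)).$$

The function $\widehat F$ satisfies (6). It need not be continuous on $K$, but its restriction to $\Omega$ is continuous. If $\gamma$ is a semialgebraic curve in $\mathbb R^n$ and $\gamma(t)\to\xi$ in $K$ as $t\to+\infty$, then

$$M(F\circ\gamma)=\widehat F(\xi). \tag{10}$$

This follows term by term, from the continuity of $b_i$ if $\xi(w_i)$ is finite, and from (9) otherwise.

Let $\mathcal A$ be a closed algebra of bounded functions on $X$ containing the constants. Write $\mathcal A=C(Y)$, where $Y$ is a compact Hausdorff space in which $X$ has dense image. Let $\Gamma$ be the closure of the diagonal image of $X$ in $K\times Y$.

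**Lemma F.** *Let $F$ be bounded. Suppose either that $F\in S_g^X$ with $g$ tame, or that $F\in\mathcal R^n$ and $Y$ is a tame compactification of $X=\mathbb R^n$. Then*

$$|f(p)-\widehat F(\xi)|\le\|f-F\|\qquad\text{for all }f\in C(Y)\text{ and }(\xi,p)\in\Gamma. \tag{11}$$

**Proof.** In the first case, $\widehat F$ is the continuous extension of $F$ to $K$, and (11) follows by taking limits.

In the second, take a net $x_\alpha\in\mathbb R^n$ converging to $(\xi,p)$. Given $\epsilon>0$, choose a semialgebraic $\varphi$ with $\|f-\varphi\|\le\epsilon$. Pass to a subnet on which $\varphi(x_\alpha)\to c$. Then $|c-f(p)|\le\epsilon$.

Construct orthonormal vectors $v_1,\dots,v_k$ as follows, passing to a subnet at each stage. Let $Q_j$ be the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$, with $Q_0$ the identity. If $Q_jx_\alpha$ has a finite cluster point $a$, arrange that it converges to $a$, and stop with $k=j$. Otherwise $|Q_jx_\alpha|\to\infty$, and we arrange that $Q_jx_\alpha/|Q_jx_\alpha|$ converges to a vector $v_{j+1}$. The process stops with $k\le n$.

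The semialgebraic map

$$\Theta(x)=\left(\Big(\frac1{|Q_jx|},\frac{Q_jx}{|Q_jx|}\Big)_{j<k},\ Q_kx,\ \varphi(x)\right),$$

defined where the denominators are nonzero, converges along the net to $\theta=\big((0,v_{j+1})_{j<k},a,c\big)$.

The condition $\Theta(x)\to\theta$ determines the limit of $w\cdot x$ for every $w$. If $j$ is the first index with $w\cdot v_j\ne0$, then $w\cdot x=w\cdot Q_{j-1}x$ tends to infinity with the sign of $w\cdot v_j$. If there is no such index, then $w\cdot x=w\cdot Q_kx\to w\cdot a$. Since the net converges to $\xi$, the condition $\Theta(x)\to\theta$ always implies $x\to\xi$.

By (P5), there is a semialgebraic $\gamma$ with $|\Theta(\gamma(t))-\theta|<1/t$ for $t>0$. Thus $\gamma(t)\to\xi$ and $\varphi(\gamma(t))\to c$. By (10),

$$|c-\widehat F(\xi)|=|M((\varphi-F)\circ\gamma)|\le\|f-F\|+\epsilon.$$

Letting $\epsilon\to0$ proves (11). ∎

**Proof of the lower bounds in Theorems 2.2 and 4.1.** Suppose that $\mathcal A=C(Y)$ lies neither in $\mathcal F$ nor in a star algebra. Unbounded networks have infinite error, so only the functions $F$ of Lemma F need be considered.

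Suppose first that $\Gamma$ contains $(\xi,p)$ and $(\xi,\tilde p)$ with $p\ne\tilde p$. Choose $f\in C(Y)$ with $\|f\|=1$, $f(p)=1$ and $f(\tilde p)=-1$. Then (11) gives $\|f-F\|\ge1$.

Otherwise $\Gamma$, which is compact and projects onto $K$, is the graph of a continuous map $y:K\to Y$. Each $f\in\mathcal A$ extends to $K$ as $f\circ y$. By Lemma D, the exchange property fails at some rectangle. Hence

$$\nu=\delta_{y(\xi_1)}+\delta_{y(\xi_2)}-\delta_{y(\xi_3)}-\delta_{y(\xi_4)}$$

is not zero. Its masses are integers with sum zero, so its total variation is at least 2. Choose $f\in C(Y)$ with $\|f\|\le1$ and $\int f\,d\nu\ge2$. Since $\widehat F$ satisfies (6), four applications of (11) give $2\le4\|f-F\|$.

In both cases $f$ was chosen independently of $g$ and $F$. ∎

**Proof of Theorems 2.1 and 4.1.** Suppose that $g$ generates a bump. Then $g\not\equiv0$, so the constants are networks. A product $\prod_{j=1}^kh_j(w_j\cdot x)$ with $h_j\in C_0(\mathbb R)$ is an element of $C_0(\mathbb R^k)$ composed with a linear map. By (P2), it lies in the closure of $S_g^X$. Hence that closure contains $\mathcal F$.

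If $g$ generates a sigmoid, then by (P1) the closure contains both $\mathcal F$ and every $s_\Sigma$, and so every star algebra. This proves sufficiency in both theorems. Together with the lower bound, it proves Theorem 4.1.

For necessity in Theorem 2.1, the lower bound shows that $C(Y)$ lies in $\mathcal F$ or in some $\mathcal B_\Sigma$. The restriction of a network to a line belongs to $S_g^1$. Restricting a suitable element of $C_0(\mathbb R^n)\subset C(Y)$ shows that $g$ generates a bump. This gives (a) if $C(Y)\subset\mathcal F$.

If $C(Y)\not\subset\mathcal F$, then $C(Y)$ contains some $a+bs_\Sigma+u\in\mathcal B_\Sigma$ with $b\ne0$. On a line $\mathbb Rv$ with all $w_i\cdot v\ne0$, this function has the two limits $a\pm b$. So $g$ generates a sigmoid, which gives (b). ∎

**Proof of Corollary 2.1.1.** By Theorem 2.1, it suffices to show that there are no proper inclusions among the listed algebras.

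First, $s_\Sigma\notin\mathcal F$, since its limits at the two ends of a generic line differ.

Next, take $w\neq0$ proportional to no $w_i$. The function $e^{-(w\cdot x)^2}\in\mathcal F$ tends to zero along almost every ray. If it were an element $a+bs_\Sigma+u$ of $\mathcal B_\Sigma$, then $a=b=0$. But it equals 1 along a ray in $\ker w$ on which $\min_i|w_i\cdot x|\to\infty$. So $\mathcal F\not\subset\mathcal B_\Sigma$.

Finally, suppose that $\mathcal B_\Sigma\subset\mathcal B_{\tilde\Sigma}$. Then $s_\Sigma=\pm s_{\tilde\Sigma}$ on $\Omega$. The two stars thus have the same hyperplanes and, up to order, the same sets $P_\pm$. By Lemma B their algebras are equal. ∎

**Proof of sharpness in Theorem 2.2.** Write $x=(x_1,z)$ with $z\in\mathbb R^{n-1}$, and put $\tau=(1+\tanh)/2$. Consider the functions

$$f(x)=c+h(z)\tau(x_1)+u(x),\qquad c\in\mathbb R,\quad h\in C_0(\mathbb R^{n-1}),\quad u\in C_0(\mathbb R^n).$$

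They form an algebra, because $\tau^2-\tau\in C_0(\mathbb R)$. It is closed, because $c$ and $c+h$ are the limits of $f$ as $x_1\to-\infty$ and $x_1\to+\infty$. Its compactification is tame, since $h$, $\tau$ and $u$ are uniform limits of piecewise linear functions with finitely many pieces.

If $h(0)\ne0$, then $h(z)\tau(x_1)$ tends to zero along almost every ray but has different limits at the ends of the first axis. So the algebra lies neither in $\mathcal F$ nor in a star algebra. On the other hand,

$$f=\Big(c+\frac{h(z)}2-\frac c2\tanh x_1+u\Big)+\frac{c+h(z)}2\tanh x_1.$$

The function in parentheses lies in the closure of $S_{\tanh}^n$. If $\|f\|\le1$, then $\|c+h\|\le1$, so the last term has norm at most $1/2$. ∎

**Proof of Theorem 3.1.** Choose bounded $F_j\in\mathcal R^n$ converging to $f$. Fix $\eta\in\Omega$ and put $\xi_v=(\infty v)\circ\eta$. For almost every $v$, the limit $f_\infty(v)$ exists and no weight of any $F_j$ vanishes at $v$. For these $v$, equation (10) with $\gamma(t)=tv$ gives

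$$|f_\infty(v)-\widehat F_j(\xi_v)|\le\|f-F_j\|.$$

Every chamber of a finite hyperplane arrangement has positive measure. Hence the $\xi_v$ are dense in $\Omega$ when $v$ ranges over any set of full measure. It follows that the $\widehat F_j$ converge uniformly on $\Omega$ to a continuous $\chi$. This function satisfies (6), and $\chi(\xi_v)=f_\infty(v)$ almost everywhere.

Under the hypothesis of (a), $\chi$ takes at most $q$ values, and Lemma C gives the conclusion.

Under the hypothesis of (b), the same construction applied to $f^2$ produces $\chi^2$. So $\chi^2$ also satisfies (6). By (3), neither the sum nor the sum of squares of $\chi(\xi)$ and $\chi(\xi')$ depends on $\xi\in\Omega$. Thus $\chi$ takes at most two values. If it takes one, set $b=0$. If it takes two, apply Lemma C. ∎

**Proof of Corollary 4.1.1.** By Lemma E, bounded functions in the closure of $S_g^X$ belong to $C(K)$ and satisfy (6). Define the continuous map $y:K\to\mathbb R^{\mathcal G}$ by $y(\xi)=(f(\xi))_{f\in\mathcal G}$. Given a rectangle, put $y_i=y(\xi_i)$. The hypothesis gives

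$$y_1+y_2=y_3+y_4,\qquad y_1^{\otimes2}+y_2^{\otimes2}=y_3^{\otimes2}+y_4^{\otimes2}.$$

Hence $(y_1-y_2)^{\otimes2}=(y_3-y_4)^{\otimes2}$, and so $y_1-y_2=\pm(y_3-y_4)$. Thus $y$ has the exchange property. By Lemma D, $\mathcal G$ lies in $\mathcal F$ or in a star algebra, and Theorem 4.1 applies. ∎

## References

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Brightwell, G., Kenyon, C., & Paugam-Moisy, H. (1997). Multilayer neural networks: one or two hidden layers? *Advances in Neural Information Processing Systems*, 9, 148–154.

Chen, T., Chen, H., & Liu, R.-W. (1995). Approximation capability in $C(\bar{\mathbb R}^n)$ by multilayer feedforward networks and related problems. *IEEE Transactions on Neural Networks*, 6, 25–30.

Dudík, M., Schapire, R. E., & Telgarsky, M. (2022). Convex analysis at infinity: an introduction to astral space. arXiv:2205.03260.

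Filmus, Y., & Ihringer, F. (2019). Boolean degree 1 functions on some classical association schemes. *Journal of Combinatorial Theory, Series A*, 162, 241–270.

Gibson, G. J., & Cowan, C. F. N. (1990). On the decision regions of multilayer perceptrons. *Proceedings of the IEEE*, 78, 1590–1594.

Hansen, S. (1965). A generalization of a theorem of Sylvester on the lines determined by a finite point set. *Mathematica Scandinavica*, 16, 175–180.

Ito, Y. (1991). Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, 4, 385–394.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

Stinchcombe, M. B. (1999). Neural network approximation of continuous functionals and continuous functions on compactifications. *Neural Networks*, 12, 467–477.

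van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge: Cambridge University Press.

van Nuland, T. D. H. (2019). Quantization and the resolvent algebra. *Journal of Functional Analysis*, 277, 2815–2838.

van Nuland, T. D. H. (2024). Noncompact uniform universal approximation. *Neural Networks*, 173, 106181.

Varchenko, A. N., & Gelfand, I. M. (1987). Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21, 255–270.

Whitney, H. (1957). On functions with bounded $n$th differences. *Journal de Mathématiques Pures et Appliquées*, 36, 67–95.
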